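# Why Does Momentum Not Help? A Short Proof of the Sample Complexity Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganesh, Deb, Thoppe and Budhiraja showed that Stochastic Heavy Ball (SHB) and Nesterov's Accelerated Stochastic Gradient (ASG) need as many iterations as SGD, in order of magnitude, on quadratic problems with persistent noise. We give a short proof of their lower bound, with the same constant, logarithmic factor and parameter range. The proof never evaluates the variance. It recognizes the variance as a sum of squared steps of the noiseless method, and then applies the Cauchy–Schwarz inequality and the Cayley–Hamilton identity. The original argument chooses the initial state after the parameters. Ours covers that case, and also bounds the sample complexity from a fixed start with zero velocity. A short proof of the matching upper bound is included.

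## 1 Introduction

With exact gradients, the momentum methods of Polyak (1964) and Nesterov (1983) minimize a quadratic of condition number $\kappa$ about $\sqrt\kappa$ times faster than gradient descent. Noisy gradients change the comparison. With constant parameters, the mean squared error is the sum of a bias, which decays, and a variance, which does not. Tuning that speeds up the first tends to enlarge the second.

Several works show that the gain from momentum can then disappear. Yuan et al. (2016) relate SHB and ASG to rescaled SGD for small step-sizes. Kidambi et al. (2018) and Liu and Belkin (2020) construct least squares problems on which momentum gives no acceleration. Zhang et al. (2019) make the comparison in a noisy quadratic model, and Sahu et al. (2026) treat moving targets. The result we reprove is due to Ganesh et al. (2023). It says that, for every quadratic with persistent noise, reaching error $\epsilon$ takes order $K\epsilon^{-1}\lambda^{-2}\log(1/\epsilon)$ iterations however the parameters are tuned. Here $K$ is the noise level and $\lambda$ is the least eigenvalue.

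The closest other work concerns the steady state. Mohammadi et al. (2019, Theorem 7; 2022, Theorem 2) bound from below the product of the limiting variance and the settling time $1/(1-\rho)$, where $\rho$ is the spectral radius of the iteration. Van Scoy and Lessard (2021) design methods along this tradeoff.

**Research Gap:** These lower bounds go through a formula for the variance. Ganesh et al. sum it in closed form and estimate a seven-term numerator, distinguishing real, complex and repeated roots. They then differentiate in the momentum parameter to compare the result with $1-\rho$. The steady-state approach solves a Lyapunov equation and optimizes over the stability region. To give a sample complexity bound, it must still be transferred to the error of a particular run at a finite time.

**Key Contribution:** We show that no formula for the variance is needed. The variance dominates $K/\lambda^2$ times the sum of the squared steps of a noiseless run $(u_j)$ released from rest at $1$. If it is small, Cauchy–Schwarz keeps $u_j$ in $[\frac12,\frac32]$ up to a long time $2k$. Cayley–Hamilton gives $u_{2k}\le 2\rho^k u_k$, so $\rho^k\ge\frac16$. The bias therefore decays slowly.

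We take from Ganesh et al. the bias–variance decomposition and the merging of two momentum parameters into one. The relation between step and impulse responses is textbook linear systems theory. The doubling identity (4) below is classical for second-order recurrences (Lucas, 1878). Our contribution is to combine them in place of the variance computation.

## 2 Main Results

Following Ganesh et al., we study linear stochastic approximation with momentum (LSA-M):

$$x_{n+1}=x_n+\alpha(b-Ax_n+M_{n+1})+\eta(I-\alpha\beta A)(x_n-x_{n-1}).\tag{1}$$

The starting points $x_0,x_{-1}\in\mathbb R^d$ are deterministic. The choices $\eta=0$, $\beta=0$ and $\beta=1$ give SGD, SHB and ASG respectively. The noise $(M_n)$ is a martingale difference sequence for $\mathcal F_n=\sigma(x_j,M_j:j\le n)$.

**Assumption 1** (Driving matrix). $A$ is diagonalizable, with real positive eigenvalues.

**Assumption 2.a** (Noise, for the lower bound). For some $K>0$, $\mathbb E[M_{n+1}M_{n+1}^T\mid\mathcal F_n]\succeq KI$ a.s. for all $n\ge 0$.

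**Assumption 2.b** (Noise, for the upper bound). For some $K'\ge0$, $\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K'(1+\|x_n-x^*\|^2)$ a.s. for all $n\ge 0$.

Here $x^*=A^{-1}b$. Let $\lambda$ and $L$ be the least and greatest eigenvalues of $A$. Fix a real unit vector $v$ with $v^TA=\lambda v^T$, and write

$$e_n=\mathbb E\|x_n-x^*\|^2,\qquad y_n=v^T(x_n-x^*).$$

**Definition 1** (Sample complexity). The sample complexity at accuracy $\epsilon$ is the least $N$ such that $e_n\le\epsilon$ for every $n\ge N$. It is infinite if there is no such $N$.

**Theorem 2.1** (Lower bound). *Suppose Assumptions 1 and 2.a hold, and fix any $x_0$ with $y_0\ne0$. There is $\epsilon_0>0$, depending only on $K$, $\lambda$, $|y_0|$ and $\|x_0-x^*\|$, with the following property. Let $0<\epsilon<\epsilon_0$ and*

$$n_0=\left\lceil\frac{K}{64\,\epsilon\lambda^2}\log\frac{\|x_0-x^*\|^2}{\epsilon}\right\rceil .$$

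*Then, for all $\alpha>0$ and $\beta,\eta\in[0,1]$:*

*(i) $e_{n_0}>\epsilon$ for at least one of the two starts $x_{-1}=x_0$ and $x_{-1}=x^*$.*

*(ii) For both of these starts, and more generally whenever $y_{-1}/y_0\le1$, we have $\max(e_{n_0},e_{2n_0})>\epsilon$. In particular, the sample complexity exceeds $n_0$.*

**Remark 1.** Part (i) is Theorem 2.1 of Ganesh et al., with the initial state made explicit. (All our pointers are to the preprint version of that paper.) Their statement does not quantify the initial state. Their proof, at the start of their Appendix B, selects a worst-case pair $(x_0,x_{-1})$ after the parameters are fixed. Some such selection is unavoidable: for a pair fixed in advance, the claim at the single time $n_0$ is false. Part (i) selects between only two values of $x_{-1}$, and part (ii) makes no selection. Appendix A gives the counterexample, and shows that neither $y_0\neq0$ nor $y_{-1}/y_0\le1$ can be dropped.

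**Remark 2.** The original proof bounds $e_{n_0}+e_{n_0-1}$, and for nonsymmetric $A$ it loses a factor depending on the eigenbasis. Theorem 2.1 bounds $e_{n_0}$ itself, with the constant $1/64$ for every $A$. Its proof does not use diagonalizability.

For comparison with SGD, we also reprove the upper bound of Ganesh et al., using their parameters. Choose a real $S$ with $S^{-1}AS$ diagonal, and any $C\ge\|S\|\|S^{-1}\|$. This includes their value of $C$, and allows $C=1$ for symmetric $A$. Put

$$\bar\alpha=\lambda^3\min\left\{\frac1{\frac38\lambda^2+25C^2K'},\ \frac{\epsilon}{200C^2K'}\right\}^2 .$$

| Method | $\beta$ | $\eta$ | $\alpha$ | $g$ |
|---|---|---|---|---|
| SGD | – | $0$ | $\min\left\{\frac{\lambda}{\frac34\lambda^2+C^2K'},\frac{\epsilon\lambda}{4C^2K'},\frac2{L+\lambda}\right\}$ | $\alpha\lambda$ |
| SHB | $0$ | $(1-g/2)^2$ | $\min\left\{\bar\alpha,\frac4{(\sqrt L+\sqrt\lambda)^2}\right\}$ | $\sqrt{\alpha\lambda}$ |
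| ASG | $1$ | $\frac{(1-g/2)^2}{1-g^2}$ | $\min\left\{\bar\alpha,\frac1L\right\}$ | $\sqrt{\alpha\lambda}$ |

*Table 1: Parameters for Theorem 2.2. In every row $g\le1$. The ASG row presupposes $g<1$, so that $\eta$ is defined. If $K'=0$, entries with zero denominator are omitted.*

**Theorem 2.2** (Upper bound). *Suppose Assumptions 1 and 2.b hold. Let $\epsilon>0$ and $D=\|x_0-x^*\|^2+\|x_{-1}-x^*\|^2$. For each row of Table 1,*

$$e_n\le\epsilon\quad\text{whenever}\quad n\ge\frac2g\log\frac{12C^2D}{g^2\epsilon}.$$

For $K'>0$ and small $\epsilon$, the entry containing $\epsilon$ determines $\alpha$. Then $1/g\le200C^2K'/(\epsilon\lambda^2)$, which gives the following.

**Corollary 2.3.** *For $K'>0$, SGD, SHB and ASG each attain sample complexity $O\big(\frac{C^2K'}{\epsilon\lambda^2}\log\frac1\epsilon\big)$ as $\epsilon\to0$.*

**Remark 3.** SGD therefore meets the lower bound for all momentum methods (1), logarithm included, up to a numerical multiple of $C^2K'/K$.

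## 3 Proofs

Section 3.1 contains the entire proof of the lower bound. Section 3.2 proves the upper bound.

### 3.1 Proof of Theorem 2.1

Put $a=\alpha\lambda$ and $m=\eta(1-\beta a)$. Multiplying (1) by $v^T$ gives

$$y_{j+1}=(1+m-a)y_j-my_{j-1}+\alpha v^TM_{j+1}.\tag{2}$$

Call a sequence $(w_j)_{j\ge-1}$ a *trajectory* if it solves (2) without the noise term. Let $u$ and $h$ be the trajectories with $(u_{-1},u_0)=(1,1)$ and $(h_{-1},h_0)=(0,1)$. Let $r,s$ be the roots of

$$p(z)=z^2-(1+m-a)z+m=(z-1)(z-m)+az,$$

labelled so that $\rho:=|r|\ge|s|$. Then

$$u_j-u_{j+1}=ah_j,\qquad r^{j+1}=u_j+(r-1)h_j,\tag{3}$$

because in each identity the two sides are trajectories that agree at $j=-1,0$. Also, every trajectory with $w_0=1$ satisfies

$$w_{2j}+m^j=(r^j+s^j)\,w_j\qquad(j\ge1).\tag{4}$$

Indeed, the $j$th power of $\begin{pmatrix}1+m-a&-m\\1&0\end{pmatrix}$ has trace $r^j+s^j$ and determinant $m^j$. Applying its Cayley–Hamilton identity to $(w_0,w_{-1})^T$ gives (4).

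**Step 1: Bias and variance.** Let $w$ be the trajectory with $(w_{-1},w_0)=(y_{-1}/y_0,1)$. The two starts in (i) give $w=u$ and $w=h$. By linearity, $y_n=y_0w_n+\alpha\sum_{j=0}^{n-1}h_j\,v^TM_{n-j}$. Orthogonality of martingale differences, Assumption 2.a and (3) give, for every $n$,

$$e_n\ \ge\ \mathbb E y_n^2\ \ge\ y_0^2w_n^2+\frac K{\lambda^2}\sum_{j=0}^{n-1}(u_j-u_{j+1})^2.\tag{5}$$

(If $\mathbb Ey_n^2=\infty$ this is trivial. Otherwise the martingale ending in $y_n$ is square integrable.)

From now on let $n=n_0$, $\delta=\epsilon\lambda^2/K$ and $k=\lfloor1/(8\delta)\rfloor$. As $\epsilon\to0$ we have $n/k\sim\frac18\log\frac1\epsilon$, and so $6^{-4n/k}=\epsilon^{(\log6)/2+o(1)}$. Since $\log 6<2$, we can choose $\epsilon_0$, independently of $\alpha,\beta,\eta$, so that

$$n\ge2k\ge2,\qquad y_0^2\,6^{-4n/k}>9\epsilon.\tag{6}$$

If the sum in (5) exceeds $\delta$, then $e_n>\epsilon$ for every start and we are done. Assume it is at most $\delta$.

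**Step 2: Small variance forces a slow root.** By Cauchy–Schwarz,

$$|1-u_j|\le\sqrt{j\delta}\le\tfrac12\qquad(0\le j\le2k).$$

In particular $a=1-u_1\le\frac12$, so $m\in[0,1]$ and $p$ is positive on $(-\infty,0)$ and on $[1,\infty)$. The roots therefore either lie in $[0,1)$ or are nonreal with modulus $\sqrt m$. In both cases $\rho\le1$. By (4),

$$\tfrac12\le u_{2k}+m^k=(r^k+s^k)\,u_k\le3\rho^k .$$

Thus $\rho^k\ge\frac16$, and (6) gives

$$|y_0|\,\rho^{2n}>3\sqrt\epsilon.\tag{7}$$

**Step 3: A slow root forces large bias.** By (3),

$$\rho^{2n}\le\rho^{n+1}\le|u_n|+2|h_n|.$$

By (7), one of $y_0^2u_n^2$ and $y_0^2h_n^2$ exceeds $\epsilon$. With (5), this proves (i).

In the same way, (ii) follows once we show that $\rho^{2n}\le|w_{2n}|+2|w_n|$. For nonreal roots this is immediate from (4), since $\rho^{2n}=m^n$. For real roots, the recurrence and $w_{-1}\le1$ give

$$w_j-rw_{j-1}=s^j(1-rw_{-1})\ge0\qquad(j\ge1),$$

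so $w_n\ge r^n\ge\rho^{2n}$. ∎

### 3.2 Proof of Theorem 2.2

We use a standard Lyapunov argument. Scale $S$ so that $\|S\|=1$, and hence $\|S^{-1}\|\le C$. Put $z_n=S^{-1}(x_n-x^*)$ and $\nu=\alpha^2C^2K'$. For each method we find $B\le3/g^2$ and $V_n\ge0$ such that

$$\|z_n\|^2\le BV_n,\qquad V_0\le2C^2D,\qquad \mathbb EV_{n+1}\le(1-\tfrac g2)\mathbb EV_n+\nu,\qquad \frac{2B\nu}g\le\frac\epsilon2.\tag{8}$$

Iterating gives $e_n\le\mathbb E\|z_n\|^2\le6C^2Dg^{-2}\exp(-gn/2)+\epsilon/2$, which proves the theorem.

**Case 1: SGD.** Take $V_n=\|z_n\|^2$ and $B=1$. The third entry for $\alpha$ gives $|1-\alpha\lambda_i|\le1-g$ for each eigenvalue $\lambda_i$ of $A$. Assumption 2.b then gives

$$\mathbb EV_{n+1}\le(1-g)^2\,\mathbb EV_n+\nu(1+\mathbb EV_n).$$

The first entry gives $\nu\le g-\frac34g^2$, so $(1-g)^2+\nu\le(1-\frac g2)^2\le 1-\frac g2$. The second gives $2\nu/g\le\epsilon/2$. Hence (8) holds.

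**Case 2: SHB and ASG.** Coordinate $i$ of $z_n$ satisfies

$$z^i_{n+1}=t_iz^i_n-m_iz^i_{n-1}+\alpha(S^{-1}M_{n+1})_i,$$

where $m_i=\eta(1-\alpha\beta\lambda_i)$ and $t_i=1+m_i-\alpha\lambda_i$. With $\mu=1-g/2$, both methods have $0\le m_i\le\mu^2\le1-\frac34g$. We claim that

$$t_i^2\le4m_i(1-g^2/3).\tag{9}$$

For SHB, $m_i=\mu^2$ and $g^2\le\alpha\lambda_i\le(2-g)^2=4\mu^2$. Therefore $2\mu-t_i\ge\frac34g^2$ and $2\mu+t_i\ge(1-\mu)(1+3\mu)\ge\frac34g^2$. So $|t_i|\le2\mu(1-\frac38g^2)$, which implies (9).

For ASG, $t_i=(1+\eta)(1-\alpha\lambda_i)$ and $m_i=\eta(1-\alpha\lambda_i)$. Both vanish if $\alpha\lambda_i=1$. Otherwise $t_i^2/m_i$ is largest at $\lambda_i=\lambda$. There $m_i=\mu^2$ and $t_i=2\mu-\frac34g^2\ge0$, so (9) follows as before.

Now let $Q_i(x,y)=x^2-t_ixy+m_iy^2$. By (9), $\frac13g^2x^2\le Q_i(x,y)\le2(x^2+y^2)$. Expansion gives the classical Cassini-type identity $Q_i(t_ix-m_iy,\,x)=m_iQ_i(x,y)$. Take $V_n=\sum_iQ_i(z_n^i,z_{n-1}^i)$ and $B=3/g^2$. Terms linear in the noise have mean zero, so

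$$\mathbb EV_{n+1}\le(1-\tfrac34g)\,\mathbb EV_n+\nu(1+B\,\mathbb EV_n).$$

Finally, $\alpha\le\bar\alpha$ gives $B\nu/g=3gC^2K'/\lambda^2\le\min\{3/25,\ 3\epsilon/200\}$. Hence (8) holds. ∎

## 4 Concluding Remarks

The lower bound of Ganesh et al. rests on the fact that one sequence controls both parts of the error. The weights with which past noise enters an iterate are, up to the factor $1/\lambda$, the steps of the noiseless run from rest. Small variance makes that run start slowly. For a recurrence of order two, a slow start forces a root of modulus close to one. Like the original result, the argument concerns constant parameters and the last iterate, and says nothing about decreasing step-sizes or averaging.

## Appendix A: The Role of the Initial State

These examples justify the formulation of Theorem 2.1 and are not used in its proof. In each, the noise is i.i.d. with mean zero and covariance $KI$, and $\epsilon$ is small. When $d=1$, (5) is then an equality.

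### A.1 A fixed start and a single time

Let $d=1$, fix any $x_0\ne x^*$ and any $x_{-1}$, and put $n=n_0$. Take $\beta=0$, $\eta=1$ and $\alpha\lambda=2-2\cos\theta$. Then

$$h_j=\frac{\sin((j+1)\theta)}{\sin\theta},\qquad \mathbb Ey_n=y_0h_n-y_{-1}h_{n-1}.$$

This mean equals $-y_{-1}$ at $\theta=\pi/(n+1)$ and $y_{-1}$ at $\theta=2\pi/(n+1)$. It therefore vanishes for some $\theta$ in the closed interval between them. Since $|ah_j|\le2\tan(\theta/2)$, this $\theta$ gives

$$e_{n_0}\le\frac{4Kn_0}{\lambda^2}\tan^2\frac\theta2=O(1/n_0)=o(\epsilon).$$

A bound valid for all parameters must therefore allow a second start, as in (i), or a second time, as in (ii).

### A.2 A start with $y_0=0$

Let $A=\operatorname{diag}(\lambda,256\lambda)$ and $x_0-x^*=(0,1)^T$. Run SGD with $\alpha=\epsilon\lambda/(4K)$. The variance of coordinate $i$ is at most $\alpha K/\lambda_i\le\epsilon/4$. For $n\ge n_0$, the squared bias is at most $\exp(-512\alpha\lambda n_0)\le\epsilon^2$. Hence $e_n<\epsilon$ for all $n\ge n_0$, whatever $x_{-1}$ is.

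### A.3 A start with $y_{-1}/y_0>1$

Let $d=1$, $s=y_0/y_{-1}\in(0,1)$ and $r=1-\epsilon\lambda^2/(2K)$. SHB with $\eta=rs$ and $\alpha\lambda=(1-r)(1-s)$ has roots $r,s$, and $\mathbb Ey_n=y_0s^n$. From $h_j=\sum_{i=0}^jr^{j-i}s^i$ we get $0\le ah_j\le1-r$ and $\sum_{j\ge0}ah_j=1$. The variance is therefore at most $K(1-r)/\lambda^2=\epsilon/2$ at all times, and the sample complexity is $O(\log(1/\epsilon))$.
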